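# On the Complexity of the Gauss-Newton Global Phase for Nearly Isometric Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dimension-free number of evaluations needed to reach the region of quadratic convergence in a compositional problem whose inner Jacobians are Lipschitz-continuous and surjective, with condition number at most $1+\eta\le 2$. For least squares, the regularized generalized Gauss-Newton algorithm needs $O(N)$ evaluations, where $N$ is the scaled initial residual. We show that this bound is nearly optimal down to $\eta\approx1/\ln N$, and no further. For $\eta=(\ln N)^{-a}$, the optimal number of evaluations is $N^{1-o(1)}$ if $0\le a<1$, $\exp((\ln N)^{2-a+o(1)})$ if $1\le a<2$, and $O(\ln^2N)$ if $a\ge2$. The lower bounds hold for randomized algorithms, on one equation in sufficiently many unknowns. The upper bounds for $a>1$ come from a deterministic multiscale algorithm that is given the problem constants and the minimizer of the outer function.

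**Keywords:** Gauss-Newton, Oracle Complexity, Lower Bounds

## 1. Introduction

Let $h:\mathbb R^q\to\mathbb R$ be smooth and $\mu_h$-strongly convex with minimizer $x^*$, and let $g:\mathbb R^p\to\mathbb R^q$ have $L_g$-Lipschitz-continuous gradients. Our subject is the problem

$$\min_{w\in\mathbb R^p}h(g(w)),\qquad\text{where}\quad 0<\sigma_g\le\sigma_{\min}(\nabla g(w))\le\sigma_{\max}(\nabla g(w))\le\ell_g\quad\text{for all }w.\tag{1}$$

Here $\nabla g\in\mathbb R^{p\times q}$ is the transposed Jacobian and $p\ge q$. This model is used for nonlinear control and overparameterized learning.

Roulet, Fazel, Srinivasa and Harchaoui [10, Theorem 1] analyzed the regularized generalized Gauss-Newton (RGGN) algorithm on (1). From an initial gap $\delta_0$, their bound charges $4\theta_g\sqrt{\delta_0}$ iterations to a first, slow phase, where $\theta_g=L_g/(\sigma_g^2\sqrt{\mu_h})$. The condition number $\rho_g=\ell_g/\sigma_g$ enters only their logarithmic terms.

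The leading term therefore does not improve as $\rho_g\to1$, although $g$ then resembles an orthogonal projection at every point. We ask how close to 1 the condition number must be before some algorithm can shorten this phase substantially. The relevant parameters are bounds

$$N\ge L_g\|g(w_0)-x^*\|/\sigma_g^2,\qquad \eta\ge\rho_g-1.$$

One can always take $N=\sqrt2\,\theta_g\sqrt{\delta_0}$, and this choice is exact for $h=\|\cdot\|^2/2$.

We show that the transition occurs at $\eta\approx1/\ln N$, up to powers of $\ln\ln N$. Above it, $N^{1-o(1)}$ evaluations are necessary in high dimension. This applies to every fixed $\eta>0$, for instance to one equation with $1\le\|\nabla g\|\le1.001$. Below it, the logarithm of the complexity is about $\eta\ln^2N$. Sec. 2 states the result, Sec. 3 relates it to the literature, and the Appendix contains the proofs.

## 2. Complexity Analysis

**Oracle model.** We count evaluations of $(g,\nabla g)$ and treat $h$ and the constants as known. Replacing $g$ by $w\mapsto L_g\sigma_g^{-2}(g(w_0+\sigma_gw/L_g)-x^*)$, we may assume that

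$$\operatorname{Lip}(\nabla g)\le1,\qquad 1\le\sigma_{\min}(\nabla g)\le\sigma_{\max}(\nabla g)\le1+\eta,\qquad\|g(0)\|\le N.\tag{2}$$

An undamped minimum-norm Gauss-Newton step then gives $\|g(w^+)\|\le\|g(w)\|^2/2$. So the global phase ends once $\|g(w)\|\le1$.

Let $T(N,\eta)$ be the least $T$ with the following property. For all $p,q$, some possibly randomized algorithm, run on any $g$ satisfying (2), queries a point with $\|g(w)\|\le1$ within $T$ queries with probability at least $1/2$. Damped Newton steps give $T(N,\eta)\le2N$ for $N\ge1$ [9, Theorem 3].

**Main result.** Two informal observations explain the theorem.

First, each component of $g$ is affine on every ball up to a relative error $O(\sqrt\eta)$. Its slope can thus drift by $\sqrt\eta S$ across $S$ dyadic scales. Split the $\ln N$ relevant scales into $J$ groups. We show that three recursive calls per group make the drifts add in squares, for a total of $\eta\ln^2N/J$. Taking $J\approx\eta\ln^2N$ yields a useful direction at a cost of about $3^J$.

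Second, an adversary can start from a linear function in a hidden direction and modify it at finer and finer scales. Each modification nearly preserves the norm of the gradient, but moves part of the gradient onto coordinates that the algorithm is about to discover. About $1/\eta$ transfers conceal the original direction. If $1/\eta\ll\ln N$, they use a negligible share of the scales.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for all $N\ge C$ and $0<\eta\le1$, with $m=\ln N$.*

*(i) If $\eta\le c/(m\ln m)$, the deterministic Algo. 1 achieves*
$$T(N,\eta)\le m^2\exp\big(C(1+\eta m^2)\big).$$

*(ii) We have*
$$\ln T(N,\eta)\ge c\min\left\{\frac{\eta m^2}{\ln^3m},\frac m{\ln m}\right\}-\ln m.$$

*(iii) We have*
$$T(N,\eta)\ge N^{1-C\nu},\qquad\text{where }\ \nu=\left(\frac{\ln^2m}{\eta m}\right)^{1/3}.$$

*Both lower bounds hold with $q=1$ and $p$ sufficiently large in terms of $N$ and $\eta$. They hold for any oracle whose answer depends only on $g$ in an arbitrarily small neighborhood of the query.*

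For $\eta=m^{-a}$ with $a$ fixed, Theorem 1 and the bound $T\le2N$ give three regimes.

| Exponent | $T(N,\eta)$ |
|---|---|
| $0\le a<1$ | $N^{1-o(1)}$ |
| $1\le a<2$ | $\exp(m^{2-a+o(1)})$ |
| $a\ge2$ | $O(m^2)$ |

**Consequences for the RGGN algorithm.** Take $h=\|\cdot\|^2/2$ and $\eta\le1$. By [10, Theorem 1], RGGN completes the global phase in $O(N)$ iterations. By (iii), no algorithm improves on this by more than a factor $N^{o(1)}$ when $\eta m/\ln^2m\to\infty$.

On the other hand, the regularization prescribed in [10, Eq. (6)] is at least $\|g(w_k)\|$ under (2). Each step then has length at most 2, so RGGN needs at least $(\|g(0)\|-1)/4$ iterations on every instance. For $\eta\le c/(m\ln m)$, Algo. 1 needs only $N^{o(1)}$ evaluations.

**What remains open.** We do not determine whether $T$ is polynomial in $N$ in the window $1/\ln m\lesssim\eta m\lesssim\ln^2m$. Our lower bounds also say nothing about square systems or fixed dimension.

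## 3. Comparisons to Previous Work

**Gauss-Newton methods.** Bounds of order $N$ under surjectivity are due to Nesterov [8], Polyak and Tremba [9], and, for general outer functions, Roulet et al. [10].

The closest lower bound is that of Yudin and Gasnikov [11, Theorem 18]. They show that $\lfloor N/51\rfloor$ linearizations are needed by methods that stay in the span of the observed Jacobian rows. They also describe an earlier bound of Shi and Wang, in which surjectivity is required only at the queried points. The class in [11] places no upper bound on the Jacobian, so it does not settle the complexity at a given $\rho_g$. Theorem 1 keeps the exponent 1 as $\rho_g\to1$, allows arbitrary randomized queries, and locates where that exponent fails.

**Geometry and proof techniques.** Affine approximation of near isometries goes back to John [4], and that of Lipschitz quotient maps to Bates et al. [1]. Our Lemma 2 compares a function with the distances to two far points, as in the splitting theorem [3]. Finding a point of poor slope on a segment and averaging directions is the basic step of Zhang et al. [12]. Algo. 1 applies such a step recursively, in the manner of a multigrid cycle.

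The lower bounds use the chain functions, random rotations and soft projection of Carmon et al. [2], and the regularization of Lasry and Lions [7]. Kornowski et al. [6] proved hardness for nonsmooth functions whose subgradients are bounded below away from the minimizers. Kornowski [5] bounds all nearby gradients of a chain along a common direction, as we do in Lemma 7. The main new ingredient of our lower bounds is the nearly norm-preserving transfer of the gradient across scales.

## Appendix

The proofs come in three parts.

1. Appendix A gives the algorithm and proves (i).
2. Appendix B reduces lower bounds to the construction of a vector field (B.1), then proves (ii) in B.2 and (iii) in B.3.
3. Appendix C collects three helper lemmas.

Throughout, $c$ and $C$ are absolute positive constants that may change between lines, and $m$ exceeds a large absolute constant. Norms are Euclidean, $\mathcal B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$.

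## Appendix A. Upper Bound Proof

Let $\varphi:\mathbb R^p\to\mathbb R$ have a 1-Lipschitz gradient with $1\le\|\nabla\varphi\|\le\rho=1+\eta$, and set $\delta=\sqrt\eta$.

**Lemma 2** *For every ball $\mathcal B(x,r)$ there is a vector $P$ such that, for all $y,y'$ in the ball and $0<s\le r$,*
$$|\varphi(y')-\varphi(y)-\langle P,y'-y\rangle|\le C\delta\ln(2r/s)\,(\|y'-y\|+s).$$

**Proof** Follow the flow of $\nabla\varphi/\|\nabla\varphi\|^2$ from $x$ for times $\pm L$, where $L=r/\delta$. This gives $a,b$ of norm at most $L$ with $\varphi(x+a)=\varphi(x)+L$ and $\varphi(x-b)=\varphi(x)-L$. Since $\rho\|a+b\|\ge2L$, the parallelogram law yields $\rho\|a-b\|\le2L\sqrt{\rho^2-1}\le4\delta L$.

For $\|v\|\le r$,
$$L-\rho\|a-v\|\le\varphi(x+v)-\varphi(x)\le\rho\|b+v\|-L.$$
Bound both norms using $t\le(L^2+t^2)/(2L)$. With $P(x,r)=\rho a/L$, we obtain
$$|\varphi(x+v)-\varphi(x)-\langle P(x,r),v\rangle|\le6\delta r.\tag{3}$$

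If $\mathcal B(x',r')\subset\mathcal B(x,r)$ and $r'\ge r/4$, applying (3) at antipodal points of the smaller ball gives $\|P(x,r)-P(x',r')\|\le30\delta$.

Take $P=P(x,4r)$ and $t=\|y'-y\|+s\le3r$. The nested balls $\mathcal B(y,t),\mathcal B(y,2t),\dots,\mathcal B(y,3r),\mathcal B(x,4r)$ show that $\|P(y,t)-P\|\le C\delta\ln(2r/s)$. Inequality (3) on $\mathcal B(y,t)$ concludes the proof. ■

We measure the quality of a direction $u$ at scale $r$ by
$$Z(x,r,u)=\frac{1+\|u\|^2}2-\frac{\varphi(x+ru)-\varphi(x)}r.$$
This is the average of $Z(x,r/2,u)$ and $Z(x+ru/2,r/2,u)$. Bisection, always keeping the half with the larger value, therefore finds the point $x'$ required below.

> **Algorithm 1** Multiscale extrapolation, with integers $S,J\ge1$ and $K=2^S$
>
> Start at $w=0$. While $r=\|g(w)\|>1$:
> 1. Set $\varphi=-\langle g(w),g(\cdot)\rangle/r$, $\ r_j=rK^{j-J}$ and $u=0$.
> 2. Repeat four times: $u\leftarrow\mathrm{Refine}_J(w,u)$.
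> 3. Set $w\leftarrow w+ru$.
>
> $\mathrm{Refine}_0(x,u)$ returns $\nabla\varphi(x)$.
>
> For $j\ge1$, $\mathrm{Refine}_j(x,u)$ repeats the next two steps three times and returns $u$.
> 1. Find $x'=x+ir_{j-1}u$, with $0\le i<K$, such that $Z(x',r_{j-1},u)\ge Z(x,r_j,u)$.
> 2. Set $u\leftarrow\big(u+\mathrm{Refine}_{j-1}(x',u)\big)/2$.

All directions are convex combinations of $0$ and gradients of $\varphi$, so they have norm at most 2.

**Lemma 3** *Suppose $r_0\le1$. Let $\Delta=C\delta\ln(4K/\delta)$ with $C$ large enough, and $z_j=r_0/2+24j\Delta^2$. For $\|u\|\le2$,*
$$Z(x,r_j,\mathrm{Refine}_j(x,u))-z_j\le\tfrac12\big(Z(x,r_j,u)-z_j\big)_+.$$

**Proof** Smoothness gives $Z(x,r_0,\nabla\varphi(x))\le r_0/2$, which is the case $j=0$.

For $j\ge1$, consider one repetition. Write $Z=Z(x,r_j,\cdot)$, $Z'=Z(x',r_{j-1},\cdot)$, $v=\mathrm{Refine}_{j-1}(x',u)$, $\bar u=(u+v)/2$ and $b=\|v-u\|$. Lemma 2 on $\mathcal B(x,2r_j)$, with $s=\delta r_{j-1}$, gives
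$$\begin{aligned}Z'(v)-Z'(u)&\ge\langle u-P,v-u\rangle+b^2/2-\Delta(b+\Delta),\\ Z(\bar u)-Z(u)&\le\tfrac12\langle u-P,v-u\rangle+b^2/8+\Delta(b+\Delta).\end{aligned}$$
Since $-b^2/8+\frac32\Delta(b+\Delta)\le6\Delta^2$, it follows that
$$Z(\bar u)-Z(u)\le\tfrac12\big(Z'(v)-Z'(u)\big)+6\Delta^2.$$

Let $t=Z(u)-z_{j-1}$ and $t'=Z'(u)-z_{j-1}\ge t$. By induction, $Z'(v)-Z'(u)\le t'_+/2-t'\le t_+/2-t$. Hence
$$Z(\bar u)-z_j\le\tfrac34t_+-18\Delta^2\le\tfrac34\big(Z(u)-z_j\big)_+.$$
The claim follows from $(3/4)^3<1/2$. ■

**Proof of Theorem 1(i)** Enlarging $\eta$ if necessary, assume $\eta\ge m^{-2}$. For a small constant $c_1$, take $S=\lceil c_1/(\eta m)\rceil$ and $J=\lceil2m/S\rceil$.

The hypothesis on $\eta$ gives $S\ge\ln m\ge\ln(1/\delta)$. Thus $\Delta\le C\delta S$ and $J\Delta^2\le C\eta mS\le Cc_1$. Moreover $r_0\le N4^{-m}$, so $z_J\le1/16$ for $c_1$ small.

Since $Z(w,r,0)=1/2$, four calls give $Z(w,r,u)\le3/32$. Expanding the square and using $\|g(w+ru)-g(w)\|\le\rho r\|u\|$, we get
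$$\|g(w+ru)\|^2/r^2\le2Z(w,r,u)+(\rho^2-1)\|u\|^2\le3/16+12\eta\le1/4.$$
There are therefore $O(m)$ outer iterations. Each uses $O(3^JS)$ evaluations, with $S\le m$ and $J\le C\eta m^2$. ■

## Appendix B. Lower Bound Proofs

Write $[t]=\min\{1,t_+\}$, $\beta(t)=[2-|t|]$ and $\Psi(t)=\int_0^t\beta$, so that $|\Psi|\le2$. Set $\xi=\eta/50$ and $\Gamma=m^5$.

### B.1. From Vector Fields to Hard Instances

Call a field $P$ a *$\xi$-gradient* of $G$ if, at every $x$, as $x'\to x$,
$$|G(x')-G(x)-\langle P(x),x'-x\rangle|\le(\xi+o(1))\|x'-x\|.$$
We work on $\mathbb R^{\mathcal I}$, where $\mathcal I$ is finite and each coordinate $i$ has a *key* $\kappa_i\in(0,\infty]$. Keys give the order in which coordinates can be discovered.

**Proposition 4** *Let $n,s\ge1$ be integers, let $\Lambda\ge1$, and let $P^0$ be a vector supported on infinite keys. Suppose that:*

*(a) $P$ is a $\Lambda$-Lipschitz $\xi$-gradient of $G$, and each $P(x)$ has at most $s$ nonzero entries and satisfies $|\|P(x)\|-1|\le\xi$;*

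*(b) $|G(x)-\langle P^0,x\rangle|\le1$, and $\langle P(x)-P^0,x\rangle$ is bounded;*

*(c) for each integer $0\le k<n$, if $x$ vanishes on keys above $k$, then $|P_i(x)|\le\xi/\sqrt s$ whenever $\kappa_i>k+1$.*

*Then $T(N,\eta)>n$ for $N\ge C\Lambda\sqrt s/\eta$, with $q=1$ and any local oracle.*

**Proof** *Thresholding.* Let $\bar P$ be the entrywise soft thresholding of $P$ at level $\xi/\sqrt s$. Then $\|\bar P-P\|\le\xi$. Let $\hat x$ be the soft thresholding of $x$ at level $\tau=\xi/(\Lambda\sqrt{2s})$, and define
$$G_1(x)=G(\hat x)+\langle\bar P(\hat x),x-\hat x\rangle.$$
By sparsity, $|\langle\bar P(\hat x')-\bar P(\hat x),x'-\hat x'\rangle|\le\xi\|x'-x\|$. Expanding $G_1(x')-G_1(x)$ then shows that $x\mapsto P(\hat x)$ is a $4\xi$-gradient of $G_1$. In particular, $G_1$ is 2-Lipschitz.

Let $\Pi_k$ set the coordinates with key above $k$ to zero, and let $\Omega_k(t)=\{x:|x_i|<t\text{ whenever }\kappa_i>k\}$. For $k<n$, (b) and (c) give $|G_1|\le2$ and $G_1=G_1\circ\Pi_{k+1}$ on $\Omega_k(\tau)$.

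*Smoothing.* Let $F=\mathcal S_{\tau/2}G_1$, as in Lemma 5. Then $\operatorname{Lip}(\nabla F)\le L:=24/\tau$ and $\|\nabla F(x)-P(\hat x)\|\le4\xi+\Lambda\tau\le5\xi$. Moreover,
$$|F|\le3\quad\text{and}\quad F=F\circ\Pi_{k+1}\quad\text{on }\Omega_k(\tau/2).\tag{4}$$
By (b), the function $E(x)=F(x)+9-\langle\nabla F(x),x\rangle$ satisfies $|E(x)|\le M+5\xi\|x\|$ for some finite $M\ge1$.

*Embedding.* Let $\zeta=\xi/M$ and $\lambda(w)=(1+\zeta^2\|w\|^2)^{1/2}$. For $U\in\mathbb R^{p\times\mathcal I}$ with orthonormal columns, put
$$g_U(w)=\lambda(w)\,(F(x)+9),\qquad x=U^\top w/\lambda(w).$$
Then $\nabla g_U=U\nabla F(x)+E(x)\nabla\lambda$. Since $\|x\|\le1/\zeta$ and $\|\nabla\lambda\|\le\zeta$, we have $|\|\nabla g_U\|-1|\le12\xi$. The condition number is thus at most $1+\eta$.

The map $w\mapsto x$ is 1-Lipschitz, $E$ is $(L/\zeta)$-Lipschitz on $\mathcal B(0,1/\zeta)$, and $\nabla\lambda$ is $\zeta^2$-Lipschitz. Hence $\operatorname{Lip}(\nabla g_U)\le2L+1$. As $6\le g_U(0)\le12$, the normalization of $g_U$ satisfies (2) for $N\ge CL$. This normalization multiplies values by a factor larger than 1.

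*Hiding.* Draw $U$ uniformly. For $t=1,\dots,n$, answer the $t$-th query $w_t$ using $F\circ\Pi_t$ in place of $F$. Then $w_t$ depends only on the algorithm's randomness and the columns with key at most $t-1$. Given these, every other column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $p-|\mathcal I|$. So
$$\mathbb E\langle U_i,w_t/\lambda(w_t)\rangle^2\le\zeta^{-2}/(p-|\mathcal I|).$$
For large $p$, Markov's inequality and a union bound show that, with probability above $1/2$, $U^\top w_t/\lambda(w_t)\in\Omega_{t-1}(\tau/2)$ for all $t\le n$. On this event, (4) shows that the answers are those of $g_U$ and that $g_U(w_t)\ge6$. So for some fixed $U$, the algorithm fails with probability above $1/2$. ■

### B.2. Slow Rotations: Proof of Theorem 1(ii)

For a small constant $c_2$, let $D=\lfloor c_2\min\{\eta m^2/\ln^3m,\ m/\ln m\}\rfloor$. If $D<48\ln m$, the claim follows from $T\ge1$. Otherwise $\eta\ge m^{-2}$, and we set
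$$\vartheta=\sqrt{48\ln m/D}\le1,\qquad S=\max\{5,\lceil\vartheta\sqrt{3/\xi}\rceil\},\qquad\delta=\vartheta/S,\qquad n=\lfloor2^{D/200}\rfloor.$$

**Construction.** There is one coordinate of infinite key, with basis vector $P^0$. We build $G$ and $P$ in $D$ stages, together with an anchor $a(x)$, a stride $\lambda(x)>0$ and a scale $r>0$. Initially $G=\langle P^0,\cdot\rangle$, $P=P^0$, $a=0$, $\lambda=n$ and $r=1$. We maintain the following invariant:

> $P$ is $(1/r)$-Lipschitz, $1-2\delta^2\le\|P\|^2\le1+3\delta^2$, and the pointwise Lipschitz constants of $a$ and $\lambda$ are at most $\lambda/r$.

Each stage has its own coordinates $(j,l)\in\mathbb Z^2$, with keys $l2^j$, on which the current $P$ vanishes. Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. On these coordinates, define
$$u_{j,l}=\psi(j-\log_2\lambda)\,\psi\big(l-(a+4\lambda)2^{-j}\big).$$
Then $u$ is a $(C/r)$-Lipschitz unit vector with at most four nonzero entries, whose keys lie in $(a+2\lambda,a+6\lambda)$. The updates below keep $a$ and $\ln\lambda$ bounded, so finitely many coordinates suffice.

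The stage tries to rotate the high-key part of $P$ towards $u$ by the angle $\vartheta$. Put
$$\omega_i=[(\kappa_i-a)/\lambda-6],\qquad\chi=[(1-\|P\|^2)/\delta^2],\qquad V_i=(1+\delta^2\chi\omega_i)P_i.$$
Define $V^{-1}=P$ and, for $e=0,\dots,S$,
$$V^e=\big(V_i\cos(e\delta\omega_i)\big)_i+\big\|\big(V_i\sin(e\delta\omega_i)\big)_i\big\|\,u,\qquad\Delta^e=V^e-V^{e-1}.$$
Each $\Delta^e$ has norm at most $C$ and is $(C/r)$-Lipschitz. It has at most $s=4D+1$ nonzero entries, all with keys above $a+2\lambda$.

The rotation is carried out only where those coordinates of $x$ are small. The test for this is the 3-Lipschitz function
$$t(x)=\max_i\min\big\{|x_i|,\ r\,[(\kappa_i-a)/\lambda-1]\big\}.$$
If $t(x)<r$, then $|x_i|\le t(x)$ on the support of every $\Delta^e$. Set $\varrho_e=r\Gamma^{-2e-1}$ and $\alpha_e=\beta(t/\varrho_e)$ for $0\le e\le S+1$, and write $\alpha=\alpha_{S+1}$. The stage ends with the updates
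$$G^+=G+\sum_{e=0}^S\alpha_e\frac{\varrho_e}\Gamma\,\Psi\Big(\frac{\Gamma\langle\Delta^e,x\rangle}{\varrho_e}\Big),\qquad P^+=P+\sum_{e=0}^Sb_e\Delta^e,\qquad b_e=\alpha_e\,\beta\Big(\frac{\Gamma\langle\Delta^e,x\rangle}{\varrho_e}\Big),$$
$$a^+=a+(1-\alpha)\lambda,\qquad\lambda^+=2^{1-2\alpha}\lambda,\qquad r^+=r\Gamma^{-2S-4}.$$

**Norm of the field.** Suppose $\alpha_e>0$. For $e'<e$ we have $\alpha_{e'}=1$ and $|\langle\Delta^{e'},x\rangle|\le C\sqrt D\varrho_e\le\varrho_{e'}/\Gamma$, so $b_{e'}=1$. Hence $P^+$ lies on the polygonal path $V^{-1},V^0,\dots,V^S$, and $P^+=V^S$ if $\alpha>0$.

Let $X=\sum_i\omega_iP_i^2$. Along the first edge the squared norm is nondecreasing, and it gains between $2\chi\delta^2X$ and $3\chi\delta^2X$ in total. For $e\ge1$ we have $\|V^e\|=\|V\|$ and $\|\Delta^e\|^2\le\delta^2\sum_i\omega_i^2V_i^2\le4\delta^2X$. On these edges the squared norm therefore lies between $\|V\|^2-\delta^2X$ and $\|V\|^2$.

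So a stage multiplies $\|P\|^2$ by a factor between $1-\delta^2$ and $1+3\delta^2$. The factor is at least 1 if $\|P\|^2\le1-\delta^2$, and at most 1 if $\|P\|^2\ge1$. The norm bounds of the invariant follow, and they give $|\|P\|-1|\le3\delta^2\le\xi$.

**Regularity.** The $e$-th added term vanishes near any point with $t(x)>2\varrho_e$. At any other point, for $x'$ near $x$, we have $|x'_i|\le3\varrho_e$ on the supports of $\Delta^e(x)$ and $\Delta^e(x')$. Thus
$$|\langle\Delta^e(x')-\Delta^e(x),x'\rangle|\le C\sqrt D\,\Gamma^{-1}\|x'-x\|.$$
Together with $\operatorname{Lip}(\alpha_e)\le3/\varrho_e$, this shows that $b_e\Delta^e$ is a $(C\sqrt D/\Gamma)$-gradient of the $e$-th term. It also shows that $\operatorname{Lip}(b_e)\le C\Gamma/\varrho_e$, so the invariant holds with $r^+$.

The total error over all stages is at most $CD^{3/2}S/\Gamma\le Cm^{-5/2}\le\xi$. Hence (a) holds with $\Lambda=\Gamma^{(2S+4)D}$. Condition (b) holds because the scales decrease geometrically and $\beta$ has compact support.

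**Hiding.** Let $x$ vanish on keys above $k$, where $0\le k<n$. If $\alpha<1$, then $t(x)>0$, which forces $a+\lambda<k$. So $y=k+1-a$ is always at least 1. Call a stage *good* if $\alpha>0$ and $7\lambda\le y$.

Let $H$ be the squared norm of $P$ on keys above $k+1$. Every stage multiplies $H$ by at most $1+3\delta^2$. Indeed, either $a+6\lambda\le k+1$ and $u$ vanishes on those keys, or $\omega$ is supported on those keys and the mass given to $u$ comes from them. A good stage gains a further factor $\cos^2\vartheta$.

To count good stages, let $z=\log_2(16\lambda/y)$ and $\epsilon=\log_2(y/y^+)$. Then $\epsilon\ge(1-\alpha)\lambda/y$ and $z^+=z+1-2\alpha+\epsilon$. Every stage satisfies $|z^+|\le|z|+1+\epsilon$. A stage that is not good satisfies $|z^+|\le|z|-1+65\epsilon$, by the following cases.

- If $z\le-1$, then $\alpha=0$.
- If $|z|<1$, then $\alpha=0$ and $\epsilon\ge1/32$.
- If $z\ge1$, then $0\le z^+=z-1+2(1-\alpha)+\epsilon$ and $1-\alpha\le8\epsilon$.

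Initially $|z|\le4+\log_2n$, and the values of $\epsilon$ sum to at most $\log_2n$. So at least $(D-4-66\log_2n)/2\ge D/4$ stages are good. At the end,
$$H\le\exp(3D\delta^2-D\vartheta^2/4)\le\exp(-D\vartheta^2/8)=m^{-6}\le\xi^2/s,$$
which is (c).

Finally, $\ln\Lambda\le C\big(D+\sqrt{D\ln m/\eta}\big)\ln m\le m/2$ for $c_2$ small. Proposition 4 gives $T(N,\eta)\ge n+1\ge2^{D/200}$. ■

### B.3. Transfers Along Long Chains: Proof of Theorem 1(iii)

In B.2, a stage gains only a constant factor in $n$. We now gain a factor $B$ per stage while shrinking the scale by $\Gamma^2B$.

We may assume that $\nu$ is below a small constant, since the claim is trivial otherwise. Let $B=\lceil m^{1/\nu}\rceil$. Take $\phi$ and $\gamma=c/\ln(2B)$ from Lemma 7 in dimension $2B$, and set
$$R=\lceil2/\xi\rceil,\qquad W=\lceil3(R+1)/\gamma\rceil,\qquad D=\lfloor m/\ln(\Gamma^2B)\rfloor-1.$$
Since $W\ln B\le C\ln^2B/\eta\le C\nu m$ and $\ln\Gamma^2\le10\nu\ln B$, we have
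$$(D-4W)\ln B\ge(1-C\nu)m>0.\tag{5}$$
In particular, $R$, $1/\gamma$ and $4W$ are all at most $D\le m$. The scales are $\varrho_d=(\Gamma^2B)^{-d}$ and $r_d=\Gamma\varrho_d$. We call the sum of the squared entries of a vector its *energy*.

**Chains.** There are $R$ coordinates of infinite key, with indicator vector $P^0$. For each stage $1\le d\le D$, level $1\le j\le2D$ and position $0\le l\le B^D$, there is a block $y^{d,j,l}\in\mathbb R^{2B}$. Its $i$-th coordinate has key $lB^{j+1}+iB^j$.

Let $t_k(x)=\max_{\kappa_i\ge k}|x_i|$ for integers $k\ge1$, and $t_0=\infty$. With $L=B^{j+1}$, define
$$\omega_{d,j,l}=\Big[\frac{t_{lL}}{\varrho_{d-1}}-2\Big]\Big[2-\frac{t_{(l+2)L}}{\varrho_{d-1}}\Big],\qquad v_{d,j}=\sum_l\omega_{d,j,l}\,\nabla\phi(y^{d,j,l}/r_d),$$
where each gradient is placed on its own block. As $t_k$ is nonincreasing in $k$, at most two of these weights are nonzero for each $(d,j)$. So $v_{d,j}$ is nonnegative, has norm at most 1, and is $(C/r_d)$-Lipschitz.

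For fixed $x$, consider a random walk with $j_1=D$. At stage $d$, it moves from $j$ to $j-1$ with probability $\sin^2\theta_{d,j}$, where $\theta_{d,j}=\frac\pi2[\|v_{d,j}\|/\sqrt\gamma]$. Otherwise it moves to $j+1$. Define the deterministic functions
$$\alpha_{d,j}(x)=\mathbb P(j_d=j)^{1/2},\qquad u^d=\sum_j\alpha_{d,j}v_{d,j}.$$
The vector $\alpha_d$ has unit norm, and $\alpha_{d+1,j}$ is the norm of $(\alpha_{d,j+1}\sin\theta_{d,j+1},\ \alpha_{d,j-1}\cos\theta_{d,j-1})$. By induction,
$$\operatorname{Lip}(\alpha_{d+1})\le\operatorname{Lip}(\alpha_d)+C/(\sqrt\gamma\,r_d)\le1/\varrho_d.$$
Hence $\|u^d\|\le1$ and $\operatorname{Lip}(u^d)\le C/r_d$. The $u^d$ have disjoint supports.

**Claim.** *Let $x$ vanish on keys above an integer $k<B^D$, and let $A=B^{4W}$. Then $\sum_du^d$ has energy at least $R+1$ on keys up to $k+A$.*

To prove the claim, let $k_d=\max\{k':t_{k'}\ge3\varrho_d\}$, so that $k_0\le\dots\le k_D\le k$. We need two facts.

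1. The support of $v_{d,j}$ has keys at most $k_d+B^j$. Indeed, $\omega_{d,j,l}>0$ implies $lL\le k_d$. If a coordinate $i>1$ of the block is in the support, Lemma 7(a) gives $t_{lL+(i-1)B^j}>r_d/2\ge3\varrho_d$.
2. If $\|v_{d,j}\|^2<\gamma$, then $k_d\ge k_{d-1}+B^{j+1}$. Otherwise, $l=\lfloor k_{d-1}/L\rfloor$ satisfies $t_{lL}\ge3\varrho_{d-1}$ and $t_{(l+2)L}<3\varrho_d$. Then $\omega_{d,j,l}=1$ and Lemma 7(c) applies, a contradiction.

Call $(d,j)$ *good* if $k_d+B^j\le k+A$. We show that every trajectory of positive probability makes at least $W$ down steps from good pairs.

By Fact 2, an up step from $j-1$ to $j$ at stage $d'$ requires $k_{d'-1}+B^j\le k$. So $j<D$, and the walk has earlier stepped from $j$ to $j-1$. The last such step is from a good pair, and distinct up steps give distinct down steps. This settles trajectories with at least $W$ up steps.

On any other trajectory, $j_d\le4W$ during the last $2W$ stages. These stages contain at least $W$ down steps, all from good pairs.

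Taking expectations,
$$\sum_{(d,j)\text{ good}}\alpha_{d,j}^2\|v_{d,j}\|^2\ge\frac{4\gamma}{\pi^2}\sum_{(d,j)\text{ good}}\alpha_{d,j}^2\sin^2\theta_{d,j}\ge\frac{4\gamma W}{\pi^2}\ge R+1.$$
Fact 1 now gives the claim.

**Keeping the norm nearly constant.** We add the $u^d$ in turn and remove the surplus energy from the highest keys. Order the coordinates by key, breaking ties arbitrarily. Let $\mu_i=\beta(4x_i/r_d)$ for coordinates of stage $d$, and $\mu_i=1$ for infinite keys. Starting from $Q^0=P^0$ and $E^0=0$, define
$$\chi_d=[R+3-\|P^{d-1}\|^2],\qquad Q^d=Q^{d-1}+\chi_du^d,\qquad E_i^d=\mu_iQ_i^d\Big[\sum_{i'<i}(Q_{i'}^d)^2-R\Big],$$
$$P_i^d=P_i^{d-1}+\chi_du_i^d-(E_i^d-E_i^{d-1})\,\beta(x_i/\varrho_d).$$
Since $E_i^d$ is nondecreasing in $d$,
$$0\le Q_i^d-E_i^d\le P_i^d\le Q_i^d\le1,\qquad\text{and}\quad P_i^d=Q_i^d-E_i^d\ \text{ if }x_i=0.\tag{6}$$

We have $P_i^d=Q_i^d$ whenever the energy of $Q^d$ before $i$ is at most $R$, so $\|P^d\|^2\ge R$. Also $\|P^d\|^2\le\|P^{d-1}\|^2+\chi_d$, so $\|P^d\|^2\le R+3$. Thus $P=P^D/\sqrt R$ satisfies $|\|P\|-1|\le\xi$.

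**Regularity.** Define $G$ by
$$\sqrt R\,G=\langle P^0,x\rangle+\sum_{d,j,l}\chi_d\alpha_{d,j}\omega_{d,j,l}\,r_d\,\phi(y^{d,j,l}/r_d)-\sum_{d,i}(E_i^d-E_i^{d-1})\,\varrho_d\Psi(x_i/\varrho_d).$$
By Lemma 7(b), $E^d$ has at most $R+8D^2\le9m^2$ nonzero entries.

Suppose inductively that $\operatorname{Lip}(\chi_e)\le1/r_e$ for $e\le d$. Using $\|Q^d\|^2\le2m$, we obtain in turn
$$\operatorname{Lip}(Q^d)\le\frac C{r_d},\quad\operatorname{Lip}(E_i^d)\le\frac{C\sqrt m}{r_d},\quad\operatorname{Lip}(P^d)\le\frac{Cm}{\varrho_d},\quad\operatorname{Lip}(\chi_{d+1})\le\frac{Cm^{3/2}}{\varrho_d}\le\frac1{r_{d+1}}.$$
This closes the induction.

Now apply Lemma 6 to the stage-$d$ terms of each sum.

- The first sum has at most $4m$ nonzero weights, each $(Cm^{3/2}/\varrho_{d-1})$-Lipschitz. They multiply functions bounded by $CBr_d=C\varrho_{d-1}/\Gamma$.
- The second has at most $9m^2$ nonzero weights, each $(C\sqrt m/r_d)$-Lipschitz. They multiply functions bounded by $2r_d/\Gamma$.

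The total error is at most $Cm^{7/2}/\Gamma\le1/m\le\xi$. So (a) holds with $\Lambda=Cm/\varrho_D$ and $s=9Bm^2$.

The same bounds give $|G-\langle P^0,x\rangle/\sqrt R|\le1$. By Lemma 7(a) and the compact support of $\beta$, we have $P_i^D=P_i^0$ whenever $|x_i|$ is large. So (b) holds for $P^0/\sqrt R$.

**Hiding.** Let $x$ be as in the claim. We show that $Q^D$ has energy at least $R+1$ on keys up to $k+A$. If every $\chi_d$ equals 1, this is the claim.

Otherwise $\|P^d\|^2>R+2$ for some $d$. Suppose that $Q^d$ had energy below $R+1$ on keys up to $k$. Every coordinate preceded by energy at least $R+1$ would then have key above $k$, and so $P_i^d=0$ by (6). The remaining coordinates have energy below $R+2$, a contradiction. As $Q^D\ge Q^d$, the energy bound follows.

By (6), $P$ therefore vanishes on keys above $k+A$. After dividing all keys by $A$, condition (c) holds with $n=B^{D-4W}$.

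Finally, $C\Lambda\sqrt s/\eta\le(\Gamma^2B)^{D+1}\le N$. Proposition 4 and (5) give $T(N,\eta)\ge N^{1-C\nu}$. ■

## Appendix C. Helper Lemmas

Lemma 5 records dimension-free properties of the Lasry-Lions regularization [7].

**Lemma 5** *Let $G$ be 2-Lipschitz, $a>0$ and $\lambda=a/12$. Define*
$$\mathcal S_aG(x)=\max_y\min_z\Big\{G(z)+\frac{\|y-z\|^2}{4\lambda}-\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
*Then $\mathcal S_aG$ has a $(12/a)$-Lipschitz gradient and $|\mathcal S_aG-G|\le2a$. Its value at $x$ is determined by the function $v\mapsto G(x+v)$ on $\mathcal B(0,a)$. If $G$ increases at rate at least $b\in\mathbb R$ along $u$ throughout $\mathcal B(x,2a)$, then $\langle\nabla\mathcal S_aG(x),u\rangle\ge b$.*

**Proof** Let $\tilde G(y)=\min_z\{G(z)+\|y-z\|^2/(4\lambda)\}$. The function $\mathcal S_aG+\|\cdot\|^2/(2\lambda)$ is a maximum of affine functions, hence convex. Moreover,
$$\mathcal S_aG(x)-\frac{\|x\|^2}{2\lambda}=\max_y\Big\{\tilde G(y)-\frac{\|y\|^2}{4\lambda}-\frac{\|y-2x\|^2}{4\lambda}\Big\}$$
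is a partial maximum of a jointly concave function, hence concave. So the gradient is $(1/\lambda)$-Lipschitz.

Since $G$ and $\tilde G$ are 2-Lipschitz, we may restrict to $\|y-x\|\le4\lambda$ and $\|z-y\|\le8\lambda$. Thus $\mathcal S_aG(x)$ is a monotone functional of $G(x+\cdot)$ on $\mathcal B(0,a)$. This functional fixes constants and commutes with adding them. Comparing $G$ with constants and with its small translates along $u$ gives the remaining claims. ■

Lemma 6 bounds the error caused by slowly varying weights.

**Lemma 6** *Let $\alpha_i$ be finitely many $\Lambda$-Lipschitz functions, at most $s$ of which are nonzero at any point. Let $f_i$ be differentiable with $|f_i|\le b$. Then $\sum_i\alpha_i\nabla f_i$ is a $2s\Lambda b$-gradient of $\sum_i\alpha_if_i$.*

**Proof** The increment from $x$ to $x'$ is $\sum_i\alpha_i(x)(f_i(x')-f_i(x))+\sum_i(\alpha_i(x')-\alpha_i(x))f_i(x')$. The second sum has at most $2s$ nonzero terms. ■

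Lemma 7 provides a chain whose gradient is bounded above by a constant and, until the last coordinate is reached, bounded below by $c/\sqrt{\ln n}$.

**Lemma 7** *For $n\ge2$, there is a coordinatewise nondecreasing $\phi:\mathbb R^n\to\mathbb R$ with $|\phi|\le Cn$, $\|\nabla\phi\|\le1/2$ and $\operatorname{Lip}(\nabla\phi)\le C$, such that for every $y$:*

*(a) if $\partial_i\phi(y)\ne0$, then $|y_i|\le Cn$, and either $i=1$ or $\max_{i'\ge i-1}|y_{i'}|>1/2$;*

*(b) at most two indices satisfy both $\partial_i\phi(y)\ne0$ and $|y_i|\le1/2$;*

*(c) if $|y_n|\le1/2$, then $\|\nabla\phi(y)\|^2\ge c/\ln n$.*

**Proof** Put $z_i=(y_i-1)_+$, $t_k=\|(z_k,\dots,z_n)\|$ and $\tau_k=\max\{t_k,\ y_k+4\}$. The function
$$\psi(y)=\min\Big\{6n+6,\ \min_{1\le k\le n}(6k+\tau_k)\Big\}$$
is nondecreasing and 1-Lipschitz. By Lemma 5, so is $\bar\psi=\mathcal S_{1/200}\psi$. Let $\phi(y)=(\bar\psi(y)-\bar\psi(-y))/4$. Its gradient is the sum of the nonnegative vectors $\nabla\bar\psi(\pm y)/4$, and the global bounds follow.

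Fix $y$ and let $\mathcal B=\mathcal B(y,1/100)$. Call $k$ *active* if $6k+\tau_k(y)\le\psi(y)+0.1$. Only active indices can attain the minimum on $\mathcal B$.

*Proof of (a) and (b).* Suppose $\partial_i\bar\psi(y)\ne0$. By Lemma 5, $\psi$ depends on coordinate $i$ in $\mathcal B$. So some $k\le i$ is active, and $y_i\le Cn$.

If also $y_i\le1/2$, then $z_i=0$ on $\mathcal B$. In that case $i$ is itself active and $y_i+4\ge\tau_i-0.1$. This gives $y_i\ge-4.1$ and $6i-0.1\le\psi(y)\le6i+4.6$, which determines $i$ uniquely.

If $i>1$ and $y_{i'}\le1/2$ for all $i'\ge i-1$, then $\psi(y)\le6(i-1)+4.5$, contradicting the previous lower bound. Applying these facts to $y$ and $-y$ proves (a) and (b).

*Proof of (c).* Call $y$ *blocked* if, for some $k$, $y_k<-2$ and $y_i\le2$ for all $i\ge k$. The points $y$ and $-y$ cannot both be blocked, so assume that $y$ is not. Then $t_k\le1$ implies $y_k+4\ge2$. Since $y_n\le1/2$, the constant $6n+6$ plays no role on $\mathcal B$, and active indices have $t_k\le6n$. Define
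$$u_i=\frac{z_i\,\mathbf 1\{t_i\le6n\}}{\max\{t_i,1\}}+\mathbf 1\{|6i-\psi(y)|\le12\}.$$
As $z_i^2=t_i^2-t_{i+1}^2$, comparison with $\int_0^{36n^2}dq/\max\{q,1\}$ gives $\|u\|^2\le C\ln n$.

Let $k$ be active. We check each branch that can attain $\tau_k$ on $\mathcal B$.

- The branch $t_k$ requires $t_k(y)>1$. Then $u_i\ge z_i/t_k$ for $i\ge k$, so $t_k$ increases along $u$ at rate at least $1/2$ on $\mathcal B$.
- The branch $y_k+4$ requires $y_k+4\ge\tau_k-0.1$. If $y_k\le7$, then $|6k-\psi(y)|\le12$ and $u_k\ge1$. Otherwise $t_k\le z_k+5.1\le2z_k$ and $u_k\ge1/2$.

So $\psi$ increases along $u$ at rate at least $1/2$ on $\mathcal B$. Lemma 5 gives $\|\nabla\bar\psi(y)\|\ge1/(2\|u\|)$, which proves (c). ■
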